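# Robust Linear Regression in General Norms: Preconditioning, Kernels, and the Distance to Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, early-stopped gradient descent (GD) reaches the optimal adversarial risk up to a constant under Euclidean attacks, and a preconditioned version (GD+) does so under Mahalanobis attacks. We prove that there are essentially no other such norms, even if arbitrary kernel methods are allowed. Let $D$ be the Banach–Mazur distance from the attack norm to Euclidean space. With the best label-independent preconditioner and oracle stopping, the worst-case loss of GD+ is a factor $D^2$, up to logarithms of the dimension, and is never less than $cD$. Every predictor that is linear in the labels loses a factor $cD^{2/3}$, and this exponent is optimal. For $\ell_p$-attacks on $\mathbb R^d$, with $\theta=|1-2/p|$, the factor is $d^\theta$ for GD+ and, up to logarithms, $d^{\theta/(1+\theta)}$ for label-linear predictors. On the other hand, for every norm, one label-dependent preconditioner makes a single GD+ path near-optimal at all attack radii.

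## 1 Introduction

Can ordinary training, stopped at the right time, replace adversarial training? Scetbon and Dohmatob (2023) studied this question for linear regression. They showed that early-stopped GD is near-optimal against Euclidean attacks and can fail against others. They then introduced GD+, which runs GD on linearly transformed features and handles every Mahalanobis norm. For general norms they gave an upper bound and sufficient conditions, and noted that a suitable transformation is hard to find.

This leaves open whether a suitable transformation exists. It could be fitted to the covariance and to the attack radius. It could also be nonlinear, which leads to kernel methods and networks in the lazy regime. We answer the question for every norm. A representation chosen without the labels can be near-optimally robust on all problems if and only if the attack norm is equivalent to a Euclidean one, with a dimension-free constant. The obstruction persists with infinitely many noiseless samples.

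### 1.1 Summary of main contributions

The *price* of a method is the worst-case ratio of its adversarial risk to that of the best linear model.

– **The price of GD+.** Theorem 3.1 shows that the price lies between $c\max\{D,\,D^2/\log^2(2d)\}$ and $1.6862\,D^2$. For norms with enough symmetries it is of order $D^2$.

– **The price of kernel methods.** Theorem 4.1 gives the dimension-free lower bound $cD^{2/3}$ for all label-linear predictors, with an optimal exponent. Theorem 4.2 determines the exponent for every $\ell_p$-norm. Its lower bound survives oracle selection among polynomially many kernels or stopping times.

– **Label-dependent preconditioning suffices.** Theorem 5.1 constructs, for any norm and covariance, a preconditioner whose path is near-optimal at every radius.

| Method | $\ell_p$-attacks, $\theta=\lvert 1-2/p\rvert$ | $\ell_\infty$-attacks |
|---|---|---|
| GD+, label-independent preconditioner | $d^{\theta}$ | $d$ |
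| Best label-linear predictor (up to logarithms) | $d^{\theta/(1+\theta)}$ | $\sqrt d$ |
| GD+, label-dependent preconditioner | $1$ | $1$ |

### 1.2 Related Work

The closest work is Scetbon and Dohmatob (2023). Their lower bound for $\ell_\infty$-attacks is of order $\log^2 d$ and concerns one fixed preconditioner. Their positive result for $\ell_p$-attacks needs a diagonal covariance, and its preconditioner depends on both the target and the radius. Xing et al. (2021) and Dohmatob and Scetbon (2023) describe optimal robust linear models. Dohmatob and Bietti (2022) and Hassani and Javanmard (2024) prove non-robustness results for particular lazy and random-feature models in Euclidean geometry.

Early-stopped mirror descent, which is nonlinear in the labels, can match explicit regularization (Wegel et al., 2025; Paik et al., 2025). Donoho et al. (1990) and Levy and Duchi (2019) give geometric conditions for the statistical optimality of linear methods. Their obstruction comes from sampling noise, which plays no role here.

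We borrow several tools. Lindenstrauss and Tzafriri (1971) proved that a Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space, and Kadets and Mityagin (1973) gave a quadratic bound. Our Lemma B.2 is a real finite-dimensional statement of this kind. It follows the eigenvalue and determinant methods of Johnson et al. (1979) and Pisier (1988). Lemma A.1 goes back to Ader (1938); see Grundbacher and Kobos (2026). Lemma D.1 is a finite form of the strong fundamental lemma of interpolation theory (Brudnyi and Krugljak, 1991). The kernel lower bounds use the second-moment method for Gaussian mixtures (Ingster and Suslina, 2003).

### 1.3 Outline of Manuscript

Section 2 defines the two prices. Sections 3 and 4 treat GD+ and label-linear predictors, and Section 5 gives the positive result. All proofs are in the supplementary material.

## 2 Preliminaries

**Notations.** The attack norm on $\mathbb R^d$ is $\|\cdot\|$ and its dual is $\|\cdot\|_\star$. Their unit balls are $B$ and $B_\star$. We write $|\cdot|$ for the Euclidean norm, $B_p$ for the $\ell_p$-ball, and $\|w\|_Q=(w^\top Qw)^{1/2}$. The letters $c,C$ denote positive absolute constants. The *Banach–Mazur distance* $D$ is the least number for which some $Q\succ0$ satisfies
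$$\|w\|_Q\le\|w\|_\star\le D\|w\|_Q\qquad\text{for all }w.$$
Thus $D=1$ exactly for Mahalanobis norms, and $D=d^{|1/2-1/p|}$ for $\ell_p$.

### 2.1 Problem Setup

Features are $x\sim N(0,\Sigma)$ with $\Sigma\succ0$. Labels are $x^\top w_0$ plus independent centered noise. The adversarial risk of a predictor $f$ at radius $r>0$ is
$$E(f,w_0,r)=\mathbb E\sup_{\|\delta\|\le r}\big(f(x+\delta)-x^\top w_0\big)^2 .$$
We identify a vector $w$ with the linear predictor it defines, and set $E_{opt}(w_0,r)=\min_wE(w,w_0,r)$. Put
$$K(w,w_0)=\|w-w_0\|_\Sigma+r\|w\|_\star,\qquad K(w_0)=\min_wK(w,w_0).$$
Scetbon and Dohmatob (2023) prove that, with $\alpha=2/(1+\sqrt{2/\pi})$,
$$E(w,w_0,r)\le K(w,w_0)^2\le\alpha E(w,w_0,r).\tag{1}$$

### 2.2 Two Classes of Learners

GD+ is gradient flow from the origin on the ordinary risk of the features $Mx$, with $M$ invertible. With $P=M^\top M$, its predictor in the original coordinates is
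$$w^P(t,w_0)=(I-e^{-tP\Sigma})w_0 .$$

**Definition 2.1.** The price of GD+ is
$$\mathsf P_{\rm GD}=\sup_{\Sigma,r}\ \inf_{P\succ0}\ \sup_{w_0\ne0}\ \inf_{t\ge0}\ \frac{E(w^P(t,w_0),w_0,r)}{E_{opt}(w_0,r)} .$$

The preconditioner may depend on the norm, the covariance and the radius. The stopping time may also depend on the target.

**Definition 2.2.** A *label-linear rule* is a Borel map $R:\mathbb R^d\to\mathbb R^d$, possibly random and independent of the test point. On the target $w_0$ it predicts $z\mapsto w_0^\top R(z)$. Its risk $E(R,w_0,r)$ includes the expectation over $R$. The price of label-linearity is
$$\mathsf P_{\rm lin}=\sup_{\Sigma,r}\ \inf_R\ \sup_{w_0\neq0}\ \frac{E(R,w_0,r)}{E_{opt}(w_0,r)} .$$

Consider any predictor $\sum_iy_ih_i(\cdot)$ whose functions $h_i$ depend on the training inputs and random seeds, but not on the labels. With noiseless labels it is the rule $R=\sum_ih_i(\cdot)x_i$. Label noise only increases its expected risk, by Jensen's inequality.

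Lower bounds on $\mathsf P_{\rm lin}$ therefore apply at every sample size to kernel ridge regression, kernel GD and SGD, random features, tangent-kernel models with zero initial output, and nearest neighbours. They also allow any label-independent preprocessing of the input.

## 3 The Price of GD+

**Theorem 3.1.** *For every norm on $\mathbb R^d$,*
$$c\max\Big\{D,\ \frac{D^2}{\log^2(2d)}\Big\}\le\mathsf P_{\rm GD}\le1.6862\,D^2 .$$
*If the linear isometries of the norm act irreducibly, then $\mathsf P_{\rm GD}\ge cD^2$. In particular, $\mathsf P_{\rm GD}\asymp d^{|1-2/p|}$ for $\ell_p$-attacks.*

The upper bound is due to Scetbon and Dohmatob (2023, Section 5.1). They bound the ratio by $1.6862$ times the squared distortion between $\|\cdot\|_\star$ and $\|\cdot\|_{P^{-1}}$, and one optimizes over $P$. The lower bounds show that fitting $P$ to the covariance and the radius cannot remove this dependence.

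The bound $cD$ uses an explicit covariance, which for $\ell_p$-attacks is isotropic. So under $\ell_\infty$-attacks with $\Sigma=I$, every preconditioner loses a factor $c\sqrt d$ on some target. The quadratic bound uses ill-conditioned covariances. For these, a robust GD+ path produces a bounded projection along any prescribed subspace.

## 4 The Price of Kernel Methods

A nonlinear representation can detect and remove part of an attack, which GD+ cannot do. This lowers the price, but it does not enlarge the class of norms for which the price is bounded.

### 4.1 General Norms

**Theorem 4.1.** *For every norm,*
$$cD^{2/3}\le\mathsf P_{\rm lin}\le CD^2 .$$
*For every $d\ge2$ there is a norm on $\mathbb R^d$ with $D\ge\sqrt{d/2}$ and $\mathsf P_{\rm lin}\le C(D\log 2D)^{2/3}$.*

Together with Theorem 3.1, this shows that for any family of norms the following are equivalent: $\mathsf P_{\rm GD}$ is bounded, $\mathsf P_{\rm lin}$ is bounded, and $D$ is bounded.

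### 4.2 The Exact Exponent for $\ell_p$-Norm Attacks

**Theorem 4.2.** *Let the attack norm be $\ell_p$ with $p\in[1,\infty]$, and let $\theta=|1-2/p|$.*

*(i) $\mathsf P_{\rm lin}\le Cd^{\theta/(1+\theta)}\log(2d)$.*

*(ii) For each $J\ge1$ there are $\Sigma$, $r$ and a random target $w_0$ such that, for any rules $R_1,\dots,R_J$, with probability at least $1/2$,*
$$\min_{j\le J}E(R_j,w_0,r)>\frac{c\,d^{\theta/(1+\theta)}}{\log^4(2dJ)}\,E_{opt}(w_0,r).$$

Taking $J=1$ determines $\mathsf P_{\rm lin}$ up to logarithms. With noiseless labels, part (ii) can be applied conditionally on the training inputs. It then covers every way of selecting among $J$ preset combinations of kernel, penalty and stopping time, including cross-validation.

The proof uses a random family of attacks that is hard to detect in the Gaussian features. On such a family, a robust rule must have a robust linearization. We then show that no linear map is both accurate and robust on a $1/(2J)$ fraction of the targets.

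### 4.3 A Rule Attaining the Bounds

For a bounded set $\mathcal A$, let $\omega(\mathcal A)^2=\mathbb E\sup_{a\in\mathcal A}(a^\top g)^2$, where $g\sim N(0,I)$.

**Proposition 4.3.** *Let $m\ge1$ and $\rho,\rho_\star>0$. Suppose that*
$$B\subset\mathcal A+\rho B_2,\qquad B_\star\subset\mathcal W+\rho_\star B_2,\qquad \omega(\mathcal A)\le\rho\sqrt m,\qquad\omega(\mathcal W)\le\rho_\star\sqrt m .$$
*Then $\mathsf P_{\rm lin}\le C(m+\rho^2\rho_\star^2)$.*

The rule cleans the test point by a convex program and then applies the population ridge predictor. All upper bounds in this section follow from this proposition.

## 5 One Label-Dependent Preconditioner for All Radii

**Theorem 5.1.** *For every norm, every $\Sigma\succ0$ and every $w_0$, there is $P\succ0$ such that*
$$\inf_{t\ge0}E(w^P(t,w_0),w_0,r)\le C\,E_{opt}(w_0,r)\qquad\text{for all }r>0 .$$

The preconditioner is $P=\sum_j\Delta_j\Delta_j^\top/\|\Delta_j\|_\star$, where $w_0=\sum_j\Delta_j$ is a dyadic decomposition along the regularization path. The weights are those of adaptive ridge regression (Grandvalet, 1998), with the $\Delta_j$ in place of coordinates.

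## 6 Concluding Remarks

Early stopping in a fixed representation is near-optimally robust only for nearly Euclidean attacks. For other norms, even a linear target requires a learner that depends nonlinearly on the labels. A single label-dependent linear transformation is enough.

Our bounds have some limits. Theorem 3.1 leaves a gap of at most $\log^2(2d)$ for norms without symmetry, and Theorem 4.2 is sharp only up to logarithms. For kernel methods, we have treated label-dependent model selection only in the $\ell_p$ case.

---

# Supplementary Material

## A Preliminaries

### A.1 Contact Points

Both prices are invariant under the change of coordinates $x\mapsto Ax$, $w\mapsto A^{-\top}w$. We say that the norm is in *optimal position* if $|w|\le\|w\|_\star\le D|w|$ for all $w$.

**Lemma A.1.** *In optimal position, there are independent, finitely supported random Euclidean unit vectors $\xi,\eta$ such that*
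$$\xi\in B_\star,\qquad D\eta\in B,\qquad\mathbb E\xi\xi^\top=\mathbb E\eta\eta^\top=:\Lambda .$$
*Moreover, $\operatorname{tr}\Lambda=1$ and $\operatorname{tr}\Lambda^2\le D^{-2}$.*

*Proof.* Consider the convex hulls of $\{\xi\xi^\top:|\xi|=\|\xi\|_\star=1\}$ and $\{\eta\eta^\top:|\eta|=1,\ \|\eta\|_\star=D\}$. Both are compact sets of matrices of trace one. If they were disjoint, some symmetric $A$ would satisfy $\xi^\top A\xi<0<\eta^\top A\eta$ for all such $\xi,\eta$. By compactness, $Q=I+\varepsilon A$ would then have distortion less than $D$ for small $\varepsilon>0$. So the hulls meet, which gives the two laws.

The norm $\|\cdot\|_\star$ touches its majorant $D|\cdot|$ at $\eta$. Its subgradient there is therefore $D\eta$, and so $D\eta\in B$. Finally, $\operatorname{tr}\Lambda^2=\mathbb E(\xi^\top\eta)^2\le D^{-2}$. ∎

### A.2 Elementary Facts

For a rule $R$, put $q(w)=E(R,w,r)^{1/2}$ and $e(z)=R(z)-z$. Then $q$ is a seminorm, possibly infinite, and $\|w^\top e(x)\|_{L^2}\le q(w)$. The density of $x+\delta$ with respect to the law of $x$ is
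$$\ell_\delta(x)=\exp\big(\delta^\top\Sigma^{-1}x-\tfrac12\delta^\top\Sigma^{-1}\delta\big),\qquad\text{and}\qquad\mathbb E\,\ell_\delta\ell_{\delta'}=\exp(\delta^\top\Sigma^{-1}\delta').$$
By duality, $K(w)=w^\top\delta$ for some $\delta$ with $\|\delta\|\le r$ and $\|\delta\|_{\Sigma^{-1}}\le1$. Hence
$$K(w)=\mathbb E\,w^\top(R(x+\delta)-x)-\mathbb E\,w^\top e(x)\ell_\delta(x)\le3q(w).\tag{2}$$
So every rule has risk ratio at least $1/9$ on every nonzero target.

For independent uniform sign vectors $\epsilon,\epsilon'$ and a matrix with $\|A\|_{op}^2\le1/2$, comparison with Gaussian vectors gives
$$\mathbb E\exp(\epsilon^\top A\epsilon')\le\det(I-A^\top A)^{-1/2}\le\exp(\|A\|_F^2).\tag{3}$$

We write $H$ for the Hartley matrix, with entries $d^{-1/2}\big(\cos\frac{2\pi jk}d+\sin\frac{2\pi jk}d\big)$. It is symmetric and orthogonal, and $|H_{jk}|\le\sqrt{2/d}$.

## B Proof of Theorem 3.1: The Price of GD+

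Fix $L$ with $L^2>\alpha\mathsf P_{\rm GD}$, so that $L\ge1$. By (1), for all $\Sigma$ and $r$ there is $P\succ0$ such that every $w_0$ has a time $t$ with
$$K(w^P(t,w_0),w_0)\le L\,K(w_0).\tag{4}$$
We bound $L$ from below.

### B.1 The Dimension-Free Bound

We show that $L\ge\sqrt D/1024$. We may assume $\sqrt D\ge512$. Work in optimal position, and take $\Sigma=I$ and $r=32/\sqrt D\le1/16$. Write $S_t=e^{-tP}$ and $T_t=I-S_t$. The target will be $w_0=\xi+r\eta$, for which $K(w_0)\le K(\xi,w_0)\le2r$.

**Step 1: The cross term.** Let $Z=\sup_t|\eta^\top T_t\xi|$. Use an eigenbasis of $P$ with decreasing eigenvalues, and let $\Pi_i$ project onto the first $i$ coordinates. Each $T_t$ is a convex combination of $\Pi_0,\dots,\Pi_d$, so $Z\le\max_i|\eta^\top\Pi_i\xi|$.

For $0\le j\le\lfloor D\rfloor$, let $i_j$ be the least $i\ge0$ with $\Lambda_{11}+\dots+\Lambda_{ii}\ge j/D$. Put $i_{\lfloor D\rfloor+1}=d+1$. Each gap $G_j=\{i:i_j<i<i_{j+1}\}$ carries diagonal mass at most $1/D$, and
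$$Z^2\le2\sum_{j=1}^{\lfloor D\rfloor}(\eta^\top\Pi_{i_j}\xi)^2+2\sum_j|\eta_{G_j}|^2|\xi_{G_j}|^2 .$$
Each term of the first sum has mean $\|\Pi_{i_j}\Lambda\Pi_{i_j}\|_F^2\le D^{-2}$. The second sum has mean at most $1/D$. Thus $\mathbb EZ^2\le4/D$, and $\mathbb P(Z>r/4)\le1/16$.

**Step 2: A target that is bad at all times.** Choose $\tau$ with $\operatorname{tr}(\Lambda S_\tau)=1/4$. The variables $\xi^\top S_\tau\xi$ and $\eta^\top S_\tau\eta$ are independent, lie in $[0,1]$, and have mean $1/4$. Therefore
$$\mathbb P\big(\xi^\top S_\tau\xi\ge\tfrac18,\ \eta^\top S_\tau\eta\le\tfrac12\big)\ge\tfrac17\cdot\tfrac12>\tfrac1{16}.$$
Fix an outcome in this event with $Z\le r/4$. For $t\le\tau$,
$$|S_tw_0|\ge\xi^\top S_t\xi-r\ge\tfrac1{16}.$$
For $t\ge\tau$, since $D\eta\in B$,
$$r\|T_tw_0\|_\star\ge rD\,\eta^\top T_tw_0\ge rD(r/2-r/4)=256 .$$
So $K(T_tw_0,w_0)\ge1/16$ at all times, and (4) gives $L\ge1/(32r)=\sqrt D/1024$.

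### B.2 From Robust Paths to Projections

**Lemma B.1.** *Every subspace $F$ is the kernel of a projection of norm at most $L$ on $(\mathbb R^d,\|\cdot\|_\star)$.*

*Proof.* Assume $0<\dim F<d$, and let $\Pi$ be the orthogonal projection onto $F$. Take $r=1$ and
$$\Sigma^{1/2}=\varepsilon^{-1}(I-\Pi)+\varepsilon\Pi,\qquad\varepsilon\to0 .$$
Implicit constants in this proof may depend on the norm, $F$ and $L$. Let $P=P_\varepsilon$ satisfy (4). Put $z=\Sigma^{1/2}w_0$ and $S_t=\exp(-t\Sigma^{1/2}P\Sigma^{1/2})$, so that the path is $\Sigma^{-1/2}(z-S_tz)$.

The competitor $(I-\Pi)w_0$ shows that $K(w_0)\le|\Pi z|+O(\varepsilon|z|)$. So every $z$ with $|z|\le2$ has a time $t$ with
$$|S_tz|=O(|\Pi z|+\varepsilon),\qquad|\Pi(z-S_tz)|=O(\varepsilon)\,(|\Pi z|+\varepsilon).\tag{5}$$

Let $v_1^\varepsilon,\dots,v_d^\varepsilon$ be orthonormal eigenvectors of $\Sigma^{1/2}P\Sigma^{1/2}$, with decreasing eigenvalues $\lambda_i^\varepsilon$. Pass to a subsequence along which $v_i^\varepsilon\to v_i$. Let $k$ be the last index with $v_k\notin F$. Let $U^\varepsilon$ and $U$ be the spans of the first $k$ vectors of the two bases. Then $U\supset F^\perp$.

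**Step 1: $U=F^\perp$.** Otherwise there is a unit vector $b\in U\cap F$. Choose a unit vector $a\in F^\perp$ with $a^\top v_k\ne0$. Let $a^\varepsilon,b^\varepsilon$ be the projections of $a,b$ onto $U^\varepsilon$, and set
$$\phi(t)=\langle b^\varepsilon,S_ta^\varepsilon\rangle,\qquad s(t)=e^{-t\lambda_k^\varepsilon}.$$
The norm of $S_t$ on $U^\varepsilon$ is $s(t)$, so $|\phi(t)|\le s(t)$.

Fix a small real $y\neq0$ and apply (5) to $z=a^\varepsilon+yb^\varepsilon$, for which $|\Pi z|=|y|+o(1)$. The component of $z$ along $v_k^\varepsilon$ is bounded away from zero. For small $\varepsilon$, the first estimate in (5) therefore gives $s(t)\le C'|y|$, with $C'$ independent of $y$. The second estimate gives $\langle b^\varepsilon,z-S_tz\rangle=o(1)$, that is,
$$\phi(t)+y\langle b^\varepsilon,S_tb^\varepsilon\rangle=y+o(1).$$
Hence, for small $|y|$ and then small $\varepsilon$,
$$\phi(t)/y\ge\tfrac12,\qquad|y|/2\le s(t)\le C'|y| .$$

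Use this with $y=(-\vartheta)^j$ for $j=1,\dots,d+1$, where $\vartheta<1/(2C')$ is small. The corresponding times increase strictly, and $\phi$ alternates in sign along them. So $\phi$ has at least $d$ zeros. But a nonzero combination of at most $d$ real exponentials has at most $d-1$ zeros. This contradiction proves the claim.

**Step 2: Transversality.** Let $\mu=\max\{|\Pi z|:z\in U^\varepsilon,|z|=1\}$. By Step 1, $\mu\to0$. Apply (5) to a maximizer. Since $S_tz\in U^\varepsilon$,
$$\mu\le\mu|S_tz|+|\Pi(z-S_tz)|=O\big((\mu+\varepsilon)^2\big),$$
so $\mu=O(\varepsilon^2)$. Every $w$ in $W^\varepsilon=\Sigma^{-1/2}U^\varepsilon$ consequently satisfies
$$|w|=O(|(I-\Pi)w|)=O(\varepsilon)\|w\|_\Sigma .\tag{6}$$
Along a further subsequence, $W^\varepsilon$ converges to a complement $W$ of $F$.

**Step 3: The projection.** For bounded $w_0\in W^\varepsilon$ we have $K(w_0)\le\operatorname{dist}_\star(w_0,F)+O(\varepsilon)$. The path stays in $W^\varepsilon$, so by (6) its residual at the time given by (4) is $O(\varepsilon)$. Thus
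$$\|w_0\|_\star\le L\operatorname{dist}_\star(w_0,F)+O(\varepsilon).$$
In the limit, the projection onto $W$ along $F$ has norm at most $L$. ∎

### B.3 From Projections to Determinants

Define
$$\Gamma=\max\big\{|\det(\delta_i^\top w_j)_{i,j\le k}|^{1/k}:\ 1\le k\le d,\ \delta_i\in B,\ w_j\in B_\star\big\}.$$

**Lemma B.2.** *We have $\Gamma\ge D/(e(1+\log d))$, and $\Gamma\ge D/e$ if the isometries act irreducibly. Moreover, there is a subspace onto which every projection has $\|\cdot\|_\star$-norm at least $\Gamma/128$.*

*Proof.* Work in optimal position, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda$. Take independent copies $\xi_j,\eta_i$. Expanding the determinant, first in the $\xi_j$ and then in the $\eta_i$ by Cauchy–Binet, gives
$$\mathbb E\det(\eta_i^\top\xi_j)_{i,j\le k}^2=(k!)^2\sum_{|S|=k}\prod_{i\in S}\lambda_i^2\ge(k!)^2\lambda_k^{2k}.$$
So $\Gamma\ge Dk\lambda_k/e$ for all $k$. Since $\sum_k\lambda_k=1$, some $k$ has $k\lambda_k\ge1/(1+\log d)$.

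In the irreducible case, average the optimal quadratic form over the isometry group, and then average the laws of $\xi$ and $\eta$. This makes $\Lambda=I/d$, and we take $k=d$.

For the last claim, take a maximizer in the definition of $\Gamma$, and let $G=(\delta_i^\top w_j/\Gamma)$. Then $|\det G|=1$, and all principal minors satisfy $|\det G_S|\le1$. For signs $\epsilon$, let $z_1,\dots,z_k$ be the eigenvalues of $\operatorname{diag}(\epsilon)G$, and put
$$p_\epsilon(z)=\prod_j(1+zz_j)=\sum_Sz^{|S|}\det G_S\prod_{i\in S}\epsilon_i .$$
Let $\zeta_j=z_j$ if $|z_j|\le1$, and $\zeta_j=1/z_j$ otherwise. On the unit circle $|p_\epsilon|\le2^k$, so Jensen's formula gives $\prod_j\max(1,|z_j|)\le2^k$. As $\prod_j|z_j|=1$, we get $\prod_j|\zeta_j|\ge4^{-k}$. Hence $\sum_j|\zeta_j|^2\ge k/16$.

The average of $|p_\epsilon(z)|^2$ over $\epsilon$ is constant on the unit circle. So for some $\epsilon$,
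$$\prod_j|1+z_j^2|=|p_\epsilon(\mathrm i)|^2\ge\frac1{2\pi}\int_0^{2\pi}|p_\epsilon(e^{\mathrm i\varphi})|^2d\varphi\ge\prod_j\max(1,|z_j|)^2 .$$
This says that $\prod_j|1+\zeta_j^2|\ge1$. For $|\zeta|\le1$ we have $|1+\zeta^2|^2\le1+4|\operatorname{Re}\zeta|-|\zeta|^2$. The AM–GM inequality now gives
$$\sum_j|\operatorname{Re}z_j|\ge\sum_j|\operatorname{Re}\zeta_j|\ge k/64 .$$
After replacing $\epsilon$ by $-\epsilon$ if necessary, the eigenvalues with positive real part sum to at least $k/128$.

The operator $A=\Gamma^{-1}\sum_i\epsilon_iw_i\delta_i^\top$ has the $z_j$ as its nonzero eigenvalues. Let $F$ be its real invariant subspace for those with positive real part. Any projection $Q$ onto $F$ satisfies
$$k/128\le\operatorname{tr}(A|_F)=\operatorname{tr}(AQ)\le k\|Q\|/\Gamma .\qquad∎$$

Lemmas B.1 and B.2 give $\Gamma\le128(L+1)\le256L$. Together with Section B.1, this proves Theorem 3.1. ∎

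## C Proofs of the Results of Section 4: The Price of Kernel Methods

### C.1 Proof of Proposition 4.3 and the Upper Bounds

By rescaling the features, take $r=1$. Set
$$\sigma=\rho/\sqrt m,\qquad\Sigma_+=\Sigma+\sigma^2I,\qquad T=\Sigma\Sigma_+^{-1},\qquad|v|_+=\|v\|_{\Sigma_+^{-1}} .$$
Then $I-T=\sigma^2\Sigma_+^{-1}$ and $|\sigma\Sigma_+^{-1}v|\le|v|_+$. Define the seminorm
$$N(v)=\sup\big\{|u^\top\sigma\Sigma_+^{-1}v|:\ u\in\rho^{-1}\mathcal A\cup\rho_\star^{-1}\mathcal W\big\}.$$
The covariance of $\sigma\Sigma_+^{-1}x$ is at most $I$, so $\mathbb EN(x)^2\le2m$. Let $\hat x(z)$ be a measurably chosen minimizer of $N$ over $z+B$, and set $R(z)=T\hat x(z)$.

For $z=x+\delta$ with $\delta\in B$, the vector $\Delta=\hat x(z)-x$ lies in $2B$ and satisfies $N(\Delta)\le2N(x)$. Decomposing $\Delta\in2\mathcal A+2\rho B_2$ gives
$$|\Delta|_+^2=\sigma^{-1}\Delta^\top\sigma\Sigma_+^{-1}\Delta\le2\sqrt m\,\big(N(\Delta)+|\Delta|_+\big).$$
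Hence $|\Delta|_+\le2\sqrt m+2N(x)$, uniformly in $\delta$. The error is $R(z)-x=T\Delta-(I-T)x$, and we bound it in two ways.

If $\|w\|_\Sigma\le1$, then $|w^\top T\Delta|\le|\Delta|_+$, and $w^\top(I-T)x$ has variance at most one. So $q(w)\le C\sqrt m$.

If $w\in B_\star$, then
$$|w^\top T\Delta|\le|w^\top\Delta|+|w^\top(I-T)\Delta|\le2+\sigma\rho_\star\big(N(\Delta)+|\Delta|_+\big).$$
The standard deviation of $w^\top(I-T)x$ is at most $\sigma|w|\le\sigma\rho_\star(\sqrt m+1)$. So $q(w)\le C(1+\rho\rho_\star)$.

Since $q$ is a seminorm, $q(w_0)\le C(\sqrt m+\rho\rho_\star)K(w_0)$ for all $w_0$. The proposition follows from (1). ∎

**The bound $CD^2$.** In optimal position, take $\mathcal A=\mathcal W=\{0\}$, $m=1$, $\rho=D$ and $\rho_\star=1$.

**Theorem 4.2(i).** The balls $B$ and $B_\star$ are $B_s$ and $B_{s'}$ in some order, where $1/s=(1+\theta)/2$ and $s'$ is conjugate to $s$. We have $B_{s'}\subset d^{\theta/2}B_2$. Splitting coordinates at the level $k^{-1/s}$ gives
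$$B_s\subset k^{(1-\theta)/2}B_1+k^{-\theta/2}B_2 .$$
Also $\omega(B_1)^2\le C\log(2d)$. Proposition 4.3 yields $\mathsf P_{\rm lin}\le C\big(k\log(2d)+(d/k)^\theta\big)$. Take $k=d^{\theta/(1+\theta)}$.

**Optimality of the exponent $2/3$.** Let $a=(d/2)^{1/4}$ and
$$B_\star=\operatorname{conv}\big(aB_1\cup\{w\in B_2:a\|Hw\|_\infty\le1\}\big).$$
Its polar $B$ contains $aHB_1$. If $\|\cdot\|_Q\le\|\cdot\|_\star\le D\|\cdot\|_Q$, testing on the columns of $aI$ and $aH$ gives $a^2\operatorname{tr}Q\le d$ and $a^2\operatorname{tr}Q^{-1}\le dD^2$. Since $\operatorname{tr}Q\operatorname{tr}Q^{-1}\ge d^2$, we get $D\ge a^2$.

On the other hand, $B_\star\subset aB_1+B_2$ and $B\subset aHB_1+B_2$. Proposition 4.3 applies with $m=(a^2\log2d)^{2/3}$ and $\rho=\rho_\star=Cm^{1/4}$. It gives $\mathsf P_{\rm lin}\le Cm\le C(D\log2D)^{2/3}$.

### C.2 Proof of the Lower Bound in Theorem 4.1

By (2), we may assume $D\ge8$. Work in optimal position, with $\Sigma=I$, $m=\lfloor D^{2/3}\rfloor$ and $r=m/D$. Suppose that a rule has ratio at most $L^2$ on all targets, so that $q\le LK$. Since $K(\xi)\le r$ and $\xi,\eta$ have the same second moment,
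$$\mathbb E(\eta^\top e(x))^2=\mathbb E(\xi^\top e(x))^2\le L^2r^2.\tag{7}$$

**Step 1: The attack.** Take independent copies $\eta_1,\dots,\eta_m$ and independent signs $\epsilon_i$, and let $\delta=\frac14\sum_i\epsilon_i\eta_i$. Then $\|\delta\|\le r$.

Let $\mathcal G$ be the event that the Gram matrix of the $\eta_i$ has operator norm at most $2$ and that $\sum_i\eta_i^\top\Lambda\eta_i\le1/m$. Apply Markov's inequality to this sum and to the sum of the squared off-diagonal Gram entries. This gives $\mathbb P(\mathcal G^c)\le2m^2\operatorname{tr}\Lambda^2\le1/2$.

Use $\delta$ both as the target and as the attack. On $\mathcal G$ we have $K(\delta)\le|\delta|\le\sqrt m$. By exchangeability,
$$L\sqrt m\ge\mathbb E\,1_{\mathcal G}\,\delta^\top(R(x+\delta)-x)=\frac{m\,\mathbb P(\mathcal G)}{16}+\frac m4\,\mathbb E\big[1_{\mathcal G}\,\epsilon_1\eta_1^\top e(x)\,\ell_\delta(x)\big].\tag{8}$$
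In the last expectation, integrate out the summands with $i\ge2$, and apply Cauchy–Schwarz and (7). Its absolute value is at most $Lr\sqrt\chi$, where
$$\chi=\mathbb E\big[1_{\mathcal G}1_{\mathcal G'}\exp(\delta^\top\delta')\big].$$
Here $(\delta',\mathcal G')$ shares $(\epsilon_1,\eta_1)$ with $(\delta,\mathcal G)$ and uses fresh copies of the other variables.

**Step 2: The second moment.** Write $v=\sum_{i\ge2}\epsilon_i\eta_i$, and define $v'$ likewise. Then
$$16\,\delta^\top\delta'=1+\epsilon_1\eta_1^\top(v+v')+v^\top v' .$$
On $\mathcal G\cap\mathcal G'$, averaging over the signs bounds the mean of $\exp(\epsilon_1\eta_1^\top(v+v')/8)$ by $\exp(1/32)$. On the same event, $A=(\eta_i^\top\eta_j')_{i,j\ge2}$ has operator norm at most $2$. By (3), the mean of $\exp(v^\top v'/8)$ over the signs is at most $\exp(\|A\|_F^2/64)$.

Condition on an outcome in $\mathcal G'$. The squared row norms of $A$ are then independent, lie in $[0,2]$, and have mean at most $1/m$. So
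$$\mathbb E\,1_{\mathcal G'}\exp(\|A\|_F^2/64)\le(1+1/m)^m\le \exp(1).$$
Cauchy–Schwarz gives $\chi\le\exp(\frac1{16}+\frac1{64}+\frac12)<2$.

Now (8) yields $m/32\le L\sqrt m+Lm^2/D\le2L\sqrt m$. Thus $L^2\ge m/4096\ge cD^{2/3}$. ∎

### C.3 Linearizing a Robust Rule

For a rule $R$, define
$$Vw=\Sigma^{-1/2}\,\mathbb E\big[x\,w^\top e(x)\big]$$
on the subspace where $q$ is finite, and extend $V$ linearly to $\mathbb R^d$. Bessel's inequality gives $|Vw|\le q(w)$.

**Lemma C.1.** *Let $(w,\delta)$ be a finitely supported random pair, independent of $(x,R)$, with $q(w)\le\kappa$ and $\|\delta\|\le r$. Let $\chi=\mathbb E\exp(|\delta^\top\Sigma^{-1}\delta'|/16)$, where $\delta'$ is an independent copy of $\delta$. Then*
$$\Big|\mathbb E\big[w^\top\delta+\langle Vw,\Sigma^{-1/2}\delta\rangle\big]\Big|\le C\kappa\log(2d\chi).$$

*Proof.* Let $F(s)=\mathbb E\,w^\top R(x+s\delta)$. Robustness gives $|F|\le\kappa$ on $[-1,1]$. We have
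$$F(s)=s\,\mathbb Ew^\top\delta+\psi(s),\qquad\psi(s)=\mathbb E\big[w^\top e(x)\,\ell_{s\delta}(x)\big].$$
The function $\psi$ is entire, and the quantity to be bounded is $|F'(0)|$.

Among the values of $w$, choose a basis $w_1,\dots,w_k$ of their span with maximal volume. By Cramer's rule, $w=\sum_ic_iw_i$ with $|c_i|\le1$. For complex $s$ with $|s|\le1/4$,
$$\big\|\mathbb E_{w,\delta}\,c_i\ell_{s\delta}\big\|_{L^2}^2=\mathbb E\,c_ic_i'\exp\big(|s|^2\delta^\top\Sigma^{-1}\delta'\big)\le\chi .$$
So $|\psi|\le d\kappa\sqrt\chi$ on that disc.

Let $n=\lceil\log_2(2d\sqrt\chi)\rceil$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $n$ is within $\kappa$ of $F$ on $[-1/8,1/8]$, and so is bounded there by $2\kappa$. Bernstein's inequality says that a polynomial of degree $n$ bounded by $M$ on $[-a,a]$ has derivative at most $nM/a$ at zero. Therefore $|F'(0)|\le16n\kappa$. ∎

### C.4 Proof of Theorem 4.2(ii)

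Let $m=\lfloor d^{\theta/(1+\theta)}\rfloor\le\sqrt d$ and $t=C_1\sqrt{\log(2dJ)}$, where $C_1$ is a large absolute constant. If $t>\sqrt m/5$, the claim follows from (2) with any nonzero target. So assume $t\le\sqrt m/5$.

**Step 1: The instance.** Replacing $H$ by $-H$ if necessary, the projection $\Pi=(I+H)/2$ has rank at least $d/2$. Set
$$\Sigma=d\,\Pi+(I-\Pi).$$
Partition the coordinates into $m$ blocks, with sizes $n_b$ between $d/(2m)$ and $2d/m$. Independently in each block, choose a uniform coordinate and give it the value $\pm\sqrt{n_bm/d}$ with a uniform sign. Set the other coordinates to zero. The resulting vector $u$ satisfies
$$|u|^2=m,\qquad\|u\|_\infty\le\sqrt2,\qquad\mathbb Euu^\top=(m/d)I .$$
The target is $w_0=\Pi u$.

We use Talagrand's (1995) inequality in the following form. A convex, Euclidean $1$-Lipschitz function of independent blocks, each supported in a set of diameter $\Delta$, deviates from its median by more than $t$ with probability at most $4e^{-t^2/(4\Delta^2)}$. Consequently, for each orthogonal projection $Q$ of rank $n$,
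$$\big||Qu|-\mu_n\big|\le t,\qquad\text{where }\mu_n=\sqrt{mn/d},\tag{9}$$
except with probability $Ce^{-ct^2}$. By Hoeffding's inequality,
$$\|Hu\|_\infty\le t\sqrt{m/d},\tag{10}$$
except with probability $2de^{-t^2/8}$.

Let $s,s'$ be as in Section C.1. Under (10),
$$\|u\|_s\le\sqrt2\,m^{(1+\theta)/2},\qquad\|Hu\|_{s'}\le t\sqrt m\,d^{-\theta/2}.$$
The product of these bounds is at most $\sqrt2\,t\sqrt m$, because $m^{1+\theta}\le d^\theta$.

If $p\le2$, put $(\delta,v)=(u,Hu)$ and let $r$ be the first bound. If $p>2$, put $(\delta,v)=(Hu,u)$ and let $r$ be the second. In both cases $\Pi\delta=\Pi v=w_0$. Under (10), we have $\|\delta\|\le r$ and
$$K(w_0)\le K(v,w_0)=|(I-\Pi)u|+r\|v\|_\star\le3t\sqrt m.\tag{11}$$

**Step 2: The attacks are hard to detect.** The matrix $\Sigma^{-1}$ is a combination of $I$ and $H$ with coefficients in $[-1,1]$. For independent copies, therefore,
$$|\delta^\top\Sigma^{-1}\delta'|\le|u^\top u'|+|u^\top Hu'| .$$
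The first term is at most twice the number of blocks in which the same coordinate is chosen. Hence $\mathbb E\exp(|u^\top u'|/8)\le\exp(Cm^2/d)\le C$.

Given the chosen coordinates, $u^\top Hu'$ is a bilinear form in the signs, with squared Frobenius norm at most $8m^2/d\le8$. By (3) and Cauchy–Schwarz,
$$\mathbb E\exp(|\delta^\top\Sigma^{-1}\delta'|/16)\le C.\tag{12}$$

**Step 3: Conditioning on success.** Suppose that a rule satisfies $E(R,w_0,r)\le L^2E_{opt}(w_0,r)$ with probability at least $1/(2J)$ over $u$. Take a singular value decomposition
$$A=(I-\Pi)V\Pi=\sum_{j=1}^k\sigma_ja_jb_j^\top,\qquad\sigma_1\ge\dots\ge\sigma_k>\sigma_{k+1}=0 .$$
The $a_j$ lie in the kernel of $\Pi$ and the $b_j$ in its range, so together they are orthonormal.

Consider the four orthonormal sequences $(a_j)$, $(b_j)$ and $((a_j\pm b_j)/\sqrt2)$. Let $\mathcal G$ be the event that the rule succeeds, that (10) holds, and that (9) holds for $\Pi$ and for the projections onto all initial segments of these sequences. For $C_1$ large, a union bound gives $\mathbb P(\mathcal G)\ge1/(4J)$.

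Put $\kappa=3Lt\sqrt m$. On $\mathcal G$, by (11) and (9),
$$|Au|\le|Vw_0|\le q(w_0)\le\kappa,\qquad w_0^\top\delta=|\Pi u|^2\ge m/4 .$$
Conditioning both copies on $\mathcal G$ multiplies the bound (12) by at most $16J^2$. So Lemma C.1 gives
$$\Big|\mathbb E\big[w_0^\top\delta+\langle Vw_0,\Sigma^{-1/2}\delta\rangle\ \big|\ \mathcal G\big]\Big|\le C\kappa t^2 .$$
Since $\Sigma^{-1/2}\delta=\Pi u/\sqrt d\pm(I-\Pi)u$ and $|\Pi u|\le\sqrt d$, it follows that
$$m/4\le C\kappa t^2+\max_{\mathcal G}|u^\top Au|.\tag{13}$$

**Step 4: The linearization cannot cancel the attack.** Fix $u$ in $\mathcal G$, and set $Y_n=\sum_{j\le n}(a_j^\top u)(b_j^\top u)$. This is half the difference of the squared norms of the projections of $u$ onto the first $n$ vectors $(a_j\pm b_j)/\sqrt2$. By (9), $|Y_n|\le2t(\mu_n+t)$.

Let $n_0$ be the largest $n\in\{0,\dots,k\}$ with $\mu_n\le2t$. By Cauchy–Schwarz and (9) for $(a_j)$, the terms $j\le n_0$ contribute at most $3t|Au|\le3t\kappa$ to $|u^\top Au|$.

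For $n>n_0$ we have $|Y_n-Y_{n_0}|\le6t\mu_n$. For these $n$, (9) for $(b_j)$ also gives
$$\kappa\ge|Au|\ge\sigma_n(\mu_n-t)\ge\sigma_n\mu_n/2 .$$
Sum by parts twice, using $\mu_n-\mu_{n-1}\le\mu_n/n$. The terms $j>n_0$ contribute at most
$$6t\sum_{n>n_0}(\sigma_n-\sigma_{n+1})\mu_n\le12t\kappa\sum_{n\le d}\frac1n\le C\kappa t^3 .$$

Now (13) gives $m\le C\kappa t^3=CLt^4\sqrt m$, that is, $L^2\ge cm/\log^4(2dJ)$. For any smaller $L$, each rule succeeds with probability less than $1/(2J)$. A union bound over the $J$ rules completes the proof. ∎

## D Proof of Theorem 5.1: One Preconditioner for All Radii

Assume $w_0\ne0$, and write $K_r$ to display the radius.

**Lemma D.1.** *There are finitely many nonzero vectors $\Delta_j$ that span $\mathbb R^d$, sum to $w_0$, and satisfy*
$$\sum_j\min\{\|\Delta_j\|_\Sigma,\ r\|\Delta_j\|_\star\}\le7K_r(w_0)\qquad\text{for all }r>0 .$$

*Proof.* Let $g(\nu)=\min\{\|w_0-u\|_\Sigma:\|u\|_\star\le\nu\}$. This function is continuous and non-increasing. Start from $\nu_0=0$. Given $\nu_j$, let $\nu'$ be the least number with $g(\nu')\le g(\nu_j)/2$, and put
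$$\nu_{j+1}=\min\{\|w_0\|_\star,\ \max(2\nu_j,\nu')\}.$$
The sequence reaches $\|w_0\|_\star$ after finitely many steps. Let $u_j$ attain $g(\nu_j)$, and set $\Delta_j=u_j-u_{j-1}$.

At every step $g$ at least halves, and at every step but the last $\nu_j$ at least doubles. Moreover, either $\nu_{j+1}\le2\nu_j$ or $g(\nu_{j+1})=g(\nu_j)/2$.

Write $K_r(w_0)=g(\nu)+r\nu$ with $\nu\in[\nu_k,\nu_{k+1}]$. Geometric summation gives
$$\sum_{j\le k}\|\Delta_j\|_\star\le3\nu,\qquad\sum_{j\ge k+2}\|\Delta_j\|_\Sigma\le3g(\nu).$$
By the alternative above, either $\|\Delta_{k+1}\|_\star\le3\nu$ or $\|\Delta_{k+1}\|_\Sigma\le3g(\nu)$. The sum in the lemma is thus at most $6K_r(w_0)$.

Finally, discard zero vectors and append $\pm\varepsilon$ times each basis vector. This adds $O(\varepsilon)\min(1,r)$ to the sum. As $K_r(w_0)\ge\min(1,r)K_1(w_0)>0$, one small $\varepsilon$ works for all $r$. ∎

Put $n_j=\|\Delta_j\|_\star$ and $P=\sum_j\Delta_j\Delta_j^\top/n_j\succ0$. The GD+ path is $w(t)=\sum_jc_j(t)\Delta_j$, where
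$$n_j\dot c_j=\Delta_j^\top\Sigma(w_0-w(t)),\qquad c_j(0)=0 .$$
The residual $h(t)=\|w_0-w(t)\|_\Sigma$ is non-increasing.

Fix $r$, and let $S$ be the sum in Lemma D.1. Let $\mathcal I=\{j:rn_j\le\|\Delta_j\|_\Sigma\}$ and $w^*=\sum_{j\in\mathcal I}\Delta_j$. Then
$$\sum_{j\in\mathcal I}n_j\le S/r,\qquad\|w_0-w^*\|_\Sigma\le\sum_{j\notin\mathcal I}\|\Delta_j\|_\Sigma\le S .$$
The potential $\Phi(t)=\sum_jn_j(c_j(t)-1_{j\in\mathcal I})^2$ satisfies $\Phi(0)\le S/r$ and
$$\dot\Phi=2(w-w^*)^\top\Sigma(w_0-w)\le S^2-h^2 .$$
At $t=1/(rS)$ we obtain $\Phi(t)+\int_0^th^2\le2S/r$. Therefore $h(t)\le\sqrt2\,S$, and by Cauchy–Schwarz,
$$\sum_{j\in\mathcal I}n_j|c_j(t)|\le\frac Sr+\sqrt{\frac Sr\,\Phi(t)}\le(1+\sqrt2)\frac Sr,\qquad\sum_{j\notin\mathcal I}n_j|c_j(t)|\le S\int_0^th\le\sqrt2\,\frac Sr .$$
Adding the three bounds gives $K(w(t),w_0)\le6S\le42K_r(w_0)$. By (1), the theorem holds with $C=42^2\alpha$. ∎
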